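# Dimension-Free Convergence of Adaptive Search with Stochastic Acceptance Probabilities on Short-Range Problems

Claude

*Autonomous unpublished manuscript*

We determine which acceptance filters make coordinatewise random search converge, in error per variable, uniformly in the dimension on objectives with bounded short-range interactions. We consider monotone filters that accept ties with probability at least one half. It is necessary and sufficient that they satisfy detailed balance at a temperature $T\to0$ with an error below $e^{-C/T}$ for every $C$. A number of iterations linear in the dimension then suffices.

For Simulated Annealing with averages of $N$ fresh noisy observations, the classical rule $NT^2\to\infty$ is therefore not enough. Under this rule and i.i.d. light-tailed noise, convergence is uniform exactly when $T\log N\to\infty$. Another acceptance rule needs only $NT\to\infty$, given bounded noise variance and a known bound on the effect of one variable.

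Keywords: Global Optimization, Simulated Annealing, Simulation-Optimization, High Dimension, Detailed Balance

## 1. Introduction

Consider the problem

$$\min f(x)\ \text{ s.t. }\ x\in S=[0,1]^n, \tag{1}$$

where $f$ is a possibly noisy black box and $n$ is large. Let $f_*=\inf_S f$. We study the algorithm of Ghate and Smith [10], with coordinate Hit-and-Run as the candidate generator.

### Algorithm 1.1. Coordinatewise Search

1. Choose $X_0\in S$ and set $k=0$.
2. Form $Y_{k+1}$ by replacing a uniformly chosen coordinate of $X_k$ with a uniform number in $[0,1]$.
3. Compute a random variable $\mathcal P_k\in[0,1]$. With probability $\mathcal P_k$ set $X_{k+1}=Y_{k+1}$, and otherwise set $X_{k+1}=X_k$.
4. Increase $k$ and return to step 2.

The variable $\mathcal P_k$ may depend on the whole history and on new observations. We write $\bar{\mathcal P}_k$ for its conditional mean given the history and $Y_{k+1}$, and we put $\Delta_k=f(Y_{k+1})-f(X_k)$. Section 2 states a necessary and sufficient condition for convergence uniformly in $n$. Sections 3 and 4 prove the two directions, and Section 5 treats noisy objectives and adaptive temperatures.

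For a fixed problem, many acceptance rules work. Building on Bélisle [3], Ghate and Smith [10] showed that with a globally reaching generator it is enough to reject worse points and accept better points in the limit. For Simulated Annealing (SA) with noise they require errors of smaller order than the temperature $T$, as Gelfand and Mitter [9] did on finite spaces. For averages of $N$ observations this reads $NT^2\to\infty$.

Other analyses of noisy search [6,12,21] also fix the problem, and perturbation bounds for noisy Markov chains [1] deteriorate with the mixing time. Noise is known to break detailed balance, which can be restored for certain known noise laws [2,7]. Schuur [20] classified the acceptance criteria that satisfy it exactly. These results leave open how much imbalance an optimizer can tolerate as $n$ grows.

We show that on short-range problems the tolerance does not shrink with $n$, but must be exponentially small in $1/T$. The sufficiency proof adapts Holley's free energy method [13] to inexact, history-dependent acceptance. The necessity proof uses local stationarity, as developed by Liu et al. [17], and the classical height function of three-colorings (see [18]). Its mechanism is related to phase separation in driven lattice gases [8]. We know of no earlier characterization of dimension-free convergence, or of the sample size that it requires.

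## 2. A Necessary and Sufficient Condition for Convergence

The first two conditions describe the problems.

**Condition 2.1.** *The function $f$ is a finite sum of Borel terms, each bounded by $A$ in absolute value. Each term involves at most $R$ variables, and each variable appears in at most $R$ terms. For every $\epsilon>0$, one can delete at most $\epsilon n$ terms and split the variables into groups of size at most $L(\epsilon)$ so that each remaining term involves only one group.*

**Condition 2.2.** *For every $\epsilon>0$, the set $S$ contains a box with all sides at least $\omega(\epsilon)>0$ on which $f\le f_*+\epsilon n$.*

A *class* $\mathcal F$ consists of all problems, of all dimensions, that satisfy both conditions with the same $A,R,L(\cdot),\omega(\cdot)$. Changing one variable changes $f$ by at most $D=2AR$.

Condition 2.1 covers chains, finite-range interactions on lattices of any fixed dimension, and planar interaction graphs of bounded degree [16]. Condition 2.2 holds when the terms share a modulus of continuity. It also holds for discrete problems encoded by cutting $[0,1]$ into a bounded number of equal intervals. Such problems can have exponentially many local minima, and the algorithm is not told the terms or the groups.

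The *residual* of an acceptance rule on $\mathcal F$ is

$$\lim_{t\to\infty}\ \sup\Big\{\frac{E f(X_k)-f_*}{n}:\ f\in\mathcal F,\ X_0\in S,\ k\ge tn\Big\}. \tag{2}$$

A sequence of rules *converges uniformly in the dimension* if its residuals tend to zero on every class.

A *filter* is a nonincreasing function $a:\mathbb R\to[0,1]$ with $a(0)\ge1/2$. It defines the rule $\bar{\mathcal P}_k=a(\Delta_k)$. Where both probabilities are positive, define the odd function

$$\ell(\Delta)=\log\frac{a(\Delta)}{a(-\Delta)}.$$

Detailed balance at temperature $T$ is the identity $\ell(\Delta)=-\Delta/T$. The last condition concerns a sequence of filters $a_j$.

**Condition 2.3.** *There are positive numbers $T_j\to0$ such that, for every $C>0$ and all sufficiently large $j$, we have $a_j(C)>0$ and*

$$|\ell_j(\Delta)+\Delta/T_j|\le e^{-C/T_j}\quad\text{for all }|\Delta|\le C.$$

To see why such accuracy is needed, suppose that $\ell(u)+\ell(v)\ne\ell(u+v)$. Going up by $u$, up by $v$ and down by $u+v$ is then more or less likely than the reverse sequence. In a long chain of variables, these three moves can shift a pattern by one position. The bias accumulates along the chain until it outweighs the objective.

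As examples, the Metropolis and Barker filters satisfy Condition 2.3 with zero error. The filter $\exp\{-\Delta^+/T-T^{100}(\Delta^+)^2\}$ violates it, since $2\ell(1)-\ell(2)=2T^{100}$. Our main result is the following.

**Theorem 2.4.** *A sequence of filters converges uniformly in the dimension if and only if it satisfies Condition 2.3. In that case, for every class $\mathcal F$ and every $\epsilon>0$ there is a constant $K$ such that, for all large $j$,*

$$Ef(X_k)\le f_*+\epsilon n\quad\text{for all } f\in\mathcal F,\ X_0\in S,\ k\ge ne^{K/T_j}.$$

*The equivalence also holds if the classes are restricted to continuous terms.*

The continuous examples used for necessity do not share a modulus of continuity. We do not decide whether Condition 2.3 is necessary for uniformly Lipschitz terms.

## 3. Proof of Convergence

We prove a stronger statement that allows history-dependent errors and a bounded distortion of $f$. Two points are *neighbors* if they differ in at most one coordinate.

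**Theorem 3.1.** *For every class $\mathcal F$, every $\epsilon>0$ and every $M>0$, there are $K,T_0>0$ with the following property. Let $f\in\mathcal F$ and $T\le T_0$, and let $g$ be Borel with $\sup|g-f|\le r\le1$. Let $p$ be a Borel function on pairs of neighbors such that*

$$e^{-M/T}\le p(x,y)\le1,\qquad e^{-g(x)/T}p(x,y)=e^{-g(y)/T}p(y,x).$$

*If $k\ge ne^{K/T}$ and $|\bar{\mathcal P}_j-p(X_j,Y_{j+1})|\le e^{-K/T}$ almost surely for all $j<k$, then $Ef(X_k)\le f_*+\epsilon n+2r$ for every $X_0$.*

Put $\beta=1/T\ge1$, $\delta=e^{-K\beta}$, $D'=D+2$ and $\Theta=e^{\beta D'}$, where $K\ge M+1$ will be chosen below. Changing one variable changes $g$ by at most $D'$.

Let $\nu$ be Lebesgue measure on $[0,1]$. Form the probability measure $\nu_i$ by adding to $\nu$ an atom of mass $\delta$ at the $i$th coordinate of $X_0$ and dividing by $1+\delta$. Define

$$\pi(dx)=Z^{-1}e^{-\beta g(x)}\prod_i\nu_i(dx_i).$$

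The atoms give the initial law finite relative entropy with respect to $\pi$.

Write $H(\mu|\pi)$ for relative entropy. For a set $\Lambda$ of variables, let

$$H_\Lambda(\mu)=H(\mu|\pi)-H(\mu_{\Lambda^c}|\pi_{\Lambda^c}),$$

where subscripts on measures denote marginals. By the chain rule, this is the mean relative entropy of the conditional laws of $x_\Lambda$ given the other variables. We abbreviate $H_{\{i\}}$ to $H_i$.

We use convexity of $H$, its decrease under a common Markov kernel, and *subadditivity* [5, Chapter 4]. The last says that when the reference measure is a product over blocks, relative entropy is at most the sum of these conditional relative entropies over the blocks.

**Lemma 3.2.** *There is a constant $c$, depending only on $\mathcal F$ and $\epsilon$, such that whenever $H(\mu|\pi)<\infty$,*

$$H(\mu|\pi)\le\epsilon\beta n+e^{c\beta}\sum_{i=1}^nH_i(\mu).$$

*Proof.* We first use the perturbation argument of Holley and Stroock [14] to show that

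$$H_\Lambda(\mu)\le\Theta^{|\Lambda|}\sum_{i\in\Lambda}H_i(\mu). \tag{3}$$

Fix the variables outside $\Lambda$ and let $h=d\mu/d\pi$. For a probability measure $m$,

$$\operatorname{Ent}_m(h):=\int h\log\frac{h}{\int h\,dm}\,dm=\inf_{t>0}\int\Big(h\log\frac ht-h+t\Big)dm,$$

and the last integrand is nonnegative. The mean conditional entropy in coordinate $i$ has the same formula, with $t$ depending on the other coordinates.

The conditional law of $\pi$ on $\Lambda$ has a density with respect to $\prod_{i\in\Lambda}\nu_i$ whose supremum is at most $\Theta^{|\Lambda|}$ times its infimum. Pass to the product measure, apply subadditivity, and pass back. Integrating over the outside variables gives (3).

Now apply Condition 2.1 with $\epsilon'=\epsilon/(4+2A(R+1))$, and put $L=\max\{L(\epsilon'),1/\epsilon'\}$. We take $c=3LD'$. If $n<L$, the lemma follows from (3) applied to all the variables. Otherwise, merge the groups into blocks of sizes between $L$ and $3L$. The number $b$ of blocks satisfies $1\le b\le\epsilon'n$.

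Let $\tilde f$ be the sum of the undeleted terms, and define $\tilde\pi$ like $\pi$ with $\tilde f$ in place of $g$. Then $\tilde\pi$ is a product over the blocks. The oscillation of $g-\tilde f$ is at most $2+2A\epsilon'n$. Its maximal oscillations in single blocks, with the other blocks fixed, sum to at most $2b+2AR\epsilon'n$.

Multiplied by $\beta$, these oscillations bound $|\log(d\pi/d\tilde\pi)|$ and the corresponding conditional log densities. Replace $\pi$ by $\tilde\pi$, apply subadditivity, and restore $\pi$ in each block. This yields

$$H(\mu|\pi)\le\sum_\Lambda H_\Lambda(\mu)+\beta\big(2+2b+2A(R+1)\epsilon'n\big)\le\sum_\Lambda H_\Lambda(\mu)+\epsilon\beta n.$$

Inequality (3) finishes the proof. $\square$

**Lemma 3.3.** *Let $\mu_j$ be the law of $X_j$, and let $\alpha=e^{-M\beta}/(2\Theta)$. For $j<k$,*

$$H(\mu_{j+1}|\pi)\le H(\mu_j|\pi)-\frac\alpha n\sum_iH_i(\mu_j)+8\delta\Theta.$$

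*Proof.* Choose a $[0,1]$-valued version of $q(x,y)=E[\mathcal P_j\mid X_j=x,Y_{j+1}=y]$ with $|q-p|\le\delta$ everywhere. Let $U_i$ be the kernel that redraws coordinate $i$ from $\nu$. Let $P_i$ propose from $U_i$ and accept with probability $q$. Although the algorithm need not be Markov, its marginals satisfy $\mu_{j+1}=n^{-1}\sum_i\mu_jP_i$.

Define $\bar P_i$ in the same way with $\nu_i$ and $p$. It is reversible for $\pi$, and

$$P_i\le(1+\delta)\bar P_i+\delta U_i+\delta I.$$

Since $\pi U_i\le2\Theta\pi$, we obtain $\pi P_i\le(1+4\delta\Theta)\pi$.

Let $G_i$ redraw coordinate $i$ with density proportional to $e^{-\beta g}$ with respect to $\nu$. Then $G_i\le\Theta U_i$ and $q\ge e^{-M\beta}/2$. Hence $P_i=\alpha G_i+(1-\alpha)Q_i$ for a Markov kernel $Q_i$. The density of $G_i$ with respect to the conditional law under $\pi$ is at most $1+\delta\Theta$, so

$$H(\mu_jG_i|\pi)\le H(\mu_j|\pi)-H_i(\mu_j)+\delta\Theta. \tag{4}$$

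We claim that $\pi Q_i\le(1+8\delta\Theta)\pi$. Off the hyperplane where $x_i$ equals its initial value, we have $\pi G_i\ge\pi$. There the claim follows from the bound on $\pi P_i$ and from $\alpha\le1/2$. On that hyperplane only rejections contribute to $\pi P_i$, so $\pi P_i\le(1-\alpha)\pi$ there. This proves the claim, and therefore

$$H(\mu_jQ_i|\pi)\le H(\mu_jQ_i|\pi Q_i)+8\delta\Theta\le H(\mu_j|\pi)+8\delta\Theta. \tag{5}$$

Combine (4) and (5) by convexity and average over $i$. $\square$

*Proof of Theorem 3.1.* Take $K=M+2D'+c+1$ and put $\kappa=\alpha e^{-c\beta}$. The two lemmas give

$$H(\mu_{j+1}|\pi)\le(1-\kappa/n)H(\mu_j|\pi)+\kappa\epsilon\beta+8\delta\Theta.$$

Initially, $H(\mu_0|\pi)=-\log\pi(\{X_0\})\le n(1+(K+D')\beta)$. Also $8\delta\Theta/\kappa=16e^{-\beta}$ and $\kappa k/n\ge e^\beta/2$. Thus, for small $T_0$,

$$H(\mu_k|\pi)\le\epsilon\beta n+16e^{-\beta}n+n(1+(K+D')\beta)e^{-e^\beta/2}\le2\epsilon\beta n.$$

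Relative entropy with respect to $\prod\nu_i$ is nonnegative, so $H(\mu_k|\pi)\ge\beta Eg(X_k)+\log Z$. Condition 2.2 gives $Z\ge(\omega(\epsilon)/2)^ne^{-\beta(f_*+\epsilon n+r)}$. Consequently

$$Ef(X_k)\le f_*+2r+3\epsilon n+nT\log(2/\omega(\epsilon))\le f_*+2r+4\epsilon n$$

for small $T_0$. Replace $\epsilon$ by $\epsilon/4$. $\square$

To obtain sufficiency in Theorem 2.4, take $g=f$ and $M=D+1$. With $\Delta=f(y)-f(x)$, put $p(x,y)=a_j(-|\Delta|)e^{-\Delta^+/T_j}$. This function satisfies detailed balance and is at least $e^{-M/T_j}$ for large $j$. Numbers in $(0,1]$ differ by no more than their logarithms do, so

$$|a_j(\Delta)-p(x,y)|\le|\ell_j(\Delta)+\Delta/T_j|.$$

Condition 2.3 with $C=\max\{D,K\}$ now supplies the remaining hypothesis of Theorem 3.1.

## 4. Proof of Necessity

The main example is a coloring problem on a path. Give $x_i$ the color $c_i\in\{0,1,2\}$ according to the third of $[0,1]$ that contains it, and fix $c_0=c_{n+1}=0$. For $u\ge0$ and $v\ge1$, let the colors cost $w(0)=0$, $w(1)=u$ and $w(2)=u+v$. Define

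$$f(x)=\sum_{i=1}^nw(c_i)+B\sum_{i=0}^n\mathbf 1\{c_i=c_{i+1}\}. \tag{6}$$

For fixed $B$ and $u+v\le B$, these problems lie in one class. For odd $n$, alternating the colors $1$ and $0$ shows that $f_*\le(n+1)u/2$. A slightly unbalanced filter instead uses all three colors almost equally.

**Theorem 4.1.** *There are absolute constants $c_*,\eta_0>0$ with the following property. Let $0<\eta\le\eta_0$, and let $a$ be a filter with*

$$a(u+v)\ge\eta,\qquad|\ell(u)+\ell(v)-\ell(u+v)|\ge\eta,\qquad a(B-u-v)\le\eta^{40}. \tag{7}$$

*Let $n$ be odd with $\eta^{-5}\le n\le\eta^{-10}$, and let $k_1\ge n\eta^{-40}$. Suppose that on problem (6) we have $|\bar{\mathcal P}_k-a(\Delta_k)|\le\eta^{40}$ almost surely for all $k<k_1$. Then, for every $X_0$,*

$$\frac1{k_1}\sum_{k<k_1}Ef(X_k)\ \ge\ (1-c_*\eta)\,\frac{2u+v}{3}\,n\ \ge\ f_*+\frac n4.$$

In the proof, $\zeta=\eta^{40}$, angle brackets denote averages over $0\le k<k_1$, and all implied constants are absolute. Let $\mu_k$ be the law of the coloring of $X_k$. A *conflict* is an edge whose ends have the same color, and $Z_k$ is the number of conflicts. Note that (7) forces $B>u+v$.

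**Lemma 4.2.** $\langle EZ_k\rangle\le144\,\zeta n$.

*Proof.* A move that increases the number of conflicts adds at most two. It has $\Delta_k\ge B-u-v$, so it is accepted with probability at most $2\zeta$.

At least $Z_k/2$ of the sites $1,\dots,n$ touch a conflict. At each such site, some color differs from both neighboring colors. It is proposed with probability $1/3$ once the site is chosen. It removes a conflict and lowers $f$, so it is accepted with probability at least $1/4$. Hence

$$EZ_{k+1}\le\Big(1-\frac1{24n}\Big)EZ_k+4\zeta.$$

Sum over $k$ and use $Z_0\le n+1\le2\zeta k_1$. $\square$

Suppose that both neighbors of site $i$ have the same color and that $c_i$ differs from it. A *flip* at $i$ replaces $c_i$ by the third color. Define the total imbalance of the flips by

$$J_k=\sum_{i=1}^nJ_{k,i},\qquad J_{k,i}=\sum_{\{c,c'\}}\big|\mu_k(c)a(\Delta)-\mu_k(c')a(-\Delta)\big|.$$

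The inner sum is over unordered pairs related by a flip at $i$, and $\Delta=f(c')-f(c)$.

Define *steps* $s_i\in\{-1,0,1\}$ by $s_i\equiv c_{i+1}-c_i\pmod3$, and *heights* $h_i=s_0+\dots+s_{i-1}$. Then $h_i\equiv c_i\pmod 3$, and the zero steps are the conflicts. A flip at $i$ interchanges the opposite steps $s_{i-1}$ and $s_i$. It changes $h_i$ by $\pm2$ and changes no other height.

**Lemma 4.3.** $\langle J_k\rangle=O(\eta^9n)$.

*Proof.* Extend $w$ to $\mathbb Z$ with period three. Define $\varphi$ on $\mathbb Z$ by $\varphi(0)=\varphi(1)=0$ and

$$\varphi(h+2)-\varphi(h)=\ell\big(w(h+2)-w(h)\big).$$

Put $\Phi(c)=\sum_{i=1}^n\varphi(h_i)$. Every flip changes $\Phi$ by $\ell(\Delta)$. Since $|\ell(\Delta)|\le\log(1/\eta)$ for $|\Delta|\le u+v$, we have $|\Phi|\le n^2/\eta\le\eta^{-21}$.

Let $P_i$ perform the flip at $i$, when it is available, with probability $a(\Delta)/3$, and otherwise do nothing. This kernel is reversible for the law proportional to $e^\Phi$. Up to an additive constant, relative entropy with respect to that law is

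$$F(\mu)=\sum_c\mu(c)\big(\log\mu(c)-\Phi(c)\big).$$

The kernel $P_i'=2P_i-I$ is also Markov and reversible, so $F(\mu P_i')\le F(\mu)$. The law $\mu P_i$ is the midpoint of $\mu$ and $\mu P'_i$. Thus

$$\begin{aligned}F(\mu P_i)&=\tfrac12F(\mu)+\tfrac12F(\mu P_i')-\tfrac12H(\mu|\mu P_i)-\tfrac12H(\mu P_i'|\mu P_i)\\&\le F(\mu)-\|\mu-\mu P_i\|^2\end{aligned}$$

by Pinsker's inequality, where $\|\cdot\|$ is total variation distance. The flips at $i$ act on disjoint pairs of colorings, so $\|\mu_k-\mu_kP_i\|=J_{k,i}/3$. For $P=n^{-1}\sum_iP_i$, convexity gives

$$F(\mu_k)-F(\mu_kP)\ge\Big(\frac{J_k}{3n}\Big)^2. \tag{8}$$

We next compare $P$ with the algorithm. At most $2Z_k$ sites touch a conflict. At any other site, a proposal keeps the color, is a flip, or creates a conflict. Therefore

$$\tau_k:=\|\mu_{k+1}-\mu_kP\|\le2\zeta+2EZ_k/n,$$

and $\langle\tau_k\rangle=O(\zeta)$ by Lemma 4.2.

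Two laws on $3^n$ points at distance $\tau$ have Shannon entropies within $\tau n\log3+2\sqrt\tau$ of each other. This follows from Fano's inequality applied to a maximal coupling. Hence

$$|F(\mu_{k+1})-F(\mu_kP)|=O\big(\eta^{-21}\tau_k+\sqrt{\tau_k}\big).$$

Also $|F|=O(\eta^{-21})$. Averaging (8) and telescoping, we find

$$\big\langle(J_k/n)^2\big\rangle=O\big(\eta^{-21}/k_1+\eta^{-21}\zeta+\sqrt\zeta\big)=O(\eta^{19}).$$

The Cauchy–Schwarz inequality gives the lemma. $\square$

Call a window of five consecutive steps *straight* if its steps are all $+1$ or all $-1$.

**Lemma 4.4.** *At iteration $k$, the expected number of windows that are not straight is $O\big(\eta^{-4}(1+EZ_k+\eta^{-3}J_k)\big)$.*

*Proof.* For a word $\rho$ in the letters $+$ and $-$, let $W_b(\rho)$ be the expected number of its occurrences in the step sequence that start at a site of color $b$. Put $W(\rho)=\sum_bW_b(\rho)$.

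Suppose that $\rho'$ results from interchanging two adjacent opposite letters of $\rho$. At each possible location this is a flip, and its increment $\Delta$ depends only on $b,\rho,\rho'$. Different locations give different flipped sites. Since $a(-\Delta)\ge\eta$,

$$|W_b(\rho')-e^{\ell(\Delta)}W_b(\rho)|\le J_k/\eta,\qquad e^{\ell(\Delta)}\le1/\eta. \tag{9}$$

Three flips turn $({-}{+}{+}{+})$ into $({+}{+}{+}{-})$. They raise three consecutive integer heights by two each. Whatever $b$ is, the color changes are therefore $0\to2$, $1\to0$ and $2\to1$, in some order. Their increments are $u+v$, $-u$ and $-v$. With $\gamma=\ell(u+v)-\ell(u)-\ell(v)$, three applications of (9) give

$$|W({+}{+}{+}{-})-e^{\gamma}\,W({-}{+}{+}{+})|\le9\eta^{-3}J_k.$$

On the other hand, these two words mark the right and left ends of maximal runs of at least three plus signs. An end is unmarked only if it meets a conflict or the boundary. Hence

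$$|W({+}{+}{+}{-})-W({-}{+}{+}{+})|\le1+EZ_k.$$

By (7), $|e^\gamma-1|\ge\eta/2$. The last two displays thus imply

$$W({-}{+}{+}{+})\le2\eta^{-1}\big(1+EZ_k+9\eta^{-3}J_k\big).$$

The same argument, with $-\gamma$ in place of $\gamma$, gives this bound for $W({+}{-}{-}{-})$.

Consider a nonconstant word of length five. If it has three plus signs, at most three interchanges turn it into $({-}{+}{+}{+}{-})$. If it has four, at most three interchanges turn it into $({-}{+}{+}{+}{+})$ or $({+}{-}{+}{+}{+})$. The remaining cases follow by reversing the signs. Applying (9) backwards along these interchanges bounds the expected count of each such word as claimed. Finally, at most $5Z_k$ windows contain a zero step. $\square$

*Proof of Theorem 4.1.* There are $n-3$ windows. By Lemmas 4.2–4.4, the time-averaged expected number that are not straight is $O(\eta^{-4}+\eta^2n)=O(\eta n)$.

The first three interior sites of a straight window carry all three colors, at total cost $2u+v$. Each site is counted in this way at most three times. This proves the first inequality. The second follows for small $\eta_0$ from $f_*\le(n+1)u/2$ and $v\ge1$. $\square$

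We now assume that the filters $a_j$ converge uniformly in the dimension, and derive Condition 2.3. The index $j$ is suppressed.

**Lemma 4.5.** *The numbers $\beta=-\ell(1)$ are eventually finite and tend to infinity. For each integer $m\ge3$, eventually*

$$\tfrac12e^{-(m+1)\beta}\le a(m)\le e^{-(m-1)\beta}.$$

*Proof.* On $[0,1]^m$, let $z$ count the coordinates above $1/2$. Put $f=z$ for $z<m$ and $f=\pm1$ for $z=m$. Both problems belong to a class, and $z$ evolves as a birth and death chain.

Take the plus sign first. If $a(m-2)=0$, the nonoptimal state $z=m$ is absorbing. Since $m$ is arbitrary, $a(C)>0$ eventually for every $C$.

Both chains are then irreducible and aperiodic, and their stationary laws $\theta$ must concentrate on the optimal state. For the plus sign this gives

$$\frac{\theta(1)}{\theta(0)}=me^{-\beta}\to0,\qquad\frac{\theta(m)}{\theta(0)}=e^{-(m-1)\beta-\ell(m-2)}\to0.$$

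For the minus sign it gives $\theta(m)/\theta(0)=e^{-(m-1)\beta-\ell(m)}\to\infty$. Using the plus problem with $m+2$ variables, we conclude that eventually $-(m+1)\beta\le\ell(m)\le-(m-1)\beta$. Finally, $1/2\le a(-m)\le1$. $\square$

Fix an integer $C\ge3$, and put $\eta=e^{-(C+2)\beta}$ and $B=C+40(C+2)+1$. By Lemma 4.5, the first and third inequalities of (7) eventually hold for all $u\ge0$ and $v\ge1$ with $u+v\le C$. If the second held for some such pair, Theorem 4.1 with $k_1\to\infty$ would make the residual at least $1/4$ on a fixed class. Hence, eventually, the function $\lambda(\Delta)=\ell(\Delta)+\beta\Delta$ satisfies

$$|\lambda(u+v)-\lambda(u)-\lambda(v)|\le\eta\qquad(u\ge0,\ v\ge1,\ u+v\le C). \tag{10}$$

We finish with a doubling argument in the manner of Hyers [15]. Since $\lambda(1)=0$, inequality (10) gives $|\lambda(u+1)-\lambda(u)|\le\eta$ for $0\le u\le C-1$. For $u\in[0,1]$, choose $u'\in\{2u,2u-1\}\cap[0,1]$. Taking $v=u+1$ in (10) then gives

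$$|2\lambda(u)-\lambda(u')|\le4\eta.$$

As $\lambda$ is bounded on $[0,1]$, it follows that $|\lambda|\le4\eta$ there. By unit shifts and oddness, $|\lambda|\le(C+4)\eta\le e^{-C\beta}$ on $[-C,C]$ for large $j$. This is Condition 2.3 with $T_j=1/\beta$.

It remains to treat continuous terms. Each example above is a step function, and $X_0$ may be taken off its breakpoints. Fix an example and an iteration $k$. Average every term over independent uniform shifts of its variables in $[-h,h]$, clamping the shifted variables to $[0,1]$.

For small $h$, the new problem has continuous terms and the same minimum. It lies in the same class if we take $\omega=1/4$. The two runs can be coupled to agree until a proposed coordinate falls within $h$ of a breakpoint, which happens by iteration $k$ with probability at most $4hk$. Letting $h\to0$ preserves all the lower bounds on (2). This completes the proof of Theorem 2.4.

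## 5. Application to Stochastic Optimization

Now suppose that each query at $x$ returns an independent observation with mean $f(x)$ and variance at most $\sigma^2$. Its law may depend measurably on $x$. *Noisy SA*, as in [10], averages $N$ fresh observations at each of $X_k$ and $Y_{k+1}$. It uses

$$\mathcal P_k=\exp\{-\beta(\Delta_k+\Xi_k)^+\},\qquad\beta=1/T,$$

where $\Xi_k$ is the difference of the two estimation errors. Thus

$$|\bar{\mathcal P}_k-e^{-\beta\Delta_k^+}|\le\beta\sigma\sqrt{2/N}. \tag{11}$$

The lower bounds use the following noise model, which includes the normal and uniform errors in the experiments of [10].

**Condition 5.1.** *The observation errors are independent copies of one variable $\xi$ with mean zero, variance $\sigma^2>0$, and $Ee^{s|\xi|}<\infty$ for some $s>0$.*

Under this condition $\Xi$ is symmetric, and noisy SA has the filter $a(\Delta)=Ee^{-\beta(\Delta+\Xi)^+}$.

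**Lemma 5.2.** *Assume Condition 5.1 and fix $K\ge1$. If $\beta$ and $N/\beta^2$ are sufficiently large and $N\le e^{K\beta}$, then (7) holds with $u=v=1$, $\eta=e^{-(K+3)\beta}$ and $B=40K+123$.*

*Proof.* For each fixed $q$, we have $\log Ee^{q\beta\Xi}=O(\beta^2/N)$. We may therefore assume $Ee^{q\beta\Xi}\le2$ for $|q|\le K+4$. Put

$$m=Ee^{-\beta\Xi}=E\cosh(\beta\Xi)\ge1+\beta^2\sigma^2/N.$$

Let $\Delta\in\{1,2\}$. The bound $(z-1)^+\le z^{K+4}$ for $z>0$ and Markov's inequality give

$$0\le me^{-\beta\Delta}-a(\Delta)=E\big(e^{-\beta(\Delta+\Xi)}-1\big)^+\le2e^{-(K+4)\beta},$$

$$0\le1-a(-\Delta)\le P[\Xi>\Delta]\le2e^{-(K+4)\beta}.$$

Hence $\ell(\Delta)=\log m-\beta\Delta+O(e^{-(K+2)\beta})$, and

$$2\ell(1)-\ell(2)\ge\frac{\beta^2\sigma^2}{2N}-O(e^{-(K+2)\beta})\ge\eta.$$

Finally, $a(2)\ge e^{-2\beta}/2\ge\eta$ by symmetry, and $a(B-2)\le2e^{-\beta(B-2)}\le\eta^{40}$. $\square$

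**Corollary 5.3.** *Run noisy SA with constant parameters $(T_j,N_j)$, where $T_j\to0$. If $T_j\log N_j\to\infty$, it converges uniformly in the dimension. Under Condition 5.1 and $N_jT_j^2\to\infty$, the converse holds.*

*Proof.* The first statement follows from (11) and Theorem 3.1, with $g=f$ and the Metropolis probability as $p$. If $T_j\log N_j$ is bounded along a subsequence, Lemma 5.2 and Theorem 4.1 eventually give residuals of at least $1/4$ along it, on one class. $\square$

As an example, take (6) with $u=v=1$ and $B=163$, standard normal noise, and $N=\lceil T^{-100}\rceil$. For fixed $n$, all transition probabilities between distinct colorings are within a factor $1+o(1)$ of their noise-free values as $T\to0$. By the Markov chain tree formula, the stationary law therefore concentrates on the optimum. For odd $n$ between $e^{20/T}$ and $e^{40/T}$, however, the stationary mean of $f$ is at least $(2-o(1))f_*$.

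The same threshold governs slow cooling. Call $n$ consecutive iterations a *sweep*. Let the parameters $T(t)$ and $N(t)$ of sweep $t$ be chosen from the history at its start.

**Condition 5.4.** *There are a deterministic function $\psi(t)\to\infty$ and a number $t_0$, the same for all problems, such that for $t\ge t_0$,*

$$\psi(t)\le\frac1{T(t)}\le\frac{\log t}{\psi(t)},\qquad\Big|\frac1{T(t+1)}-\frac1{T(t)}\Big|\le t^{-1/2}.$$

**Corollary 5.5.** *Suppose that noisy SA satisfies Condition 5.4.*

*(a) If $T(t)\log N(t)\ge\psi(t)$ for $t\ge t_0$, the residual (2) is zero on every class.*

*(b) Assume Condition 5.1. Let $T(t)$ and $N(t)$ be fixed deterministic sequences, with $N(t)$ nondecreasing and $N(t)T(t)^2\to\infty$. If $\liminf T(t)\log N(t)<\infty$, the residual is at least $1/4$ on some class.*

*Proof.* Consider sweeps $t-\lceil t^{1/4}\rceil,\dots,t$ for large $t$. Over this window, $1/T$ varies by at most $2t^{-1/4}$. So does $e^{-z/T}$ for every $z\ge0$, since $T\le1$. Moreover, $e^{K/T}=t^{o(1)}$ for each fixed $K$.

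For (a), condition on the history at the start of the window, and let $T$ be the temperature there. Fix $\epsilon$ and take $K$ from Theorem 3.1. By (11), the mean acceptance probabilities in the window are within $e^{-K/T}$ of the Metropolis probabilities at $T$. More than $e^{K/T}$ sweeps of the window precede sweep $t$. Theorem 3.1 therefore applies to every iteration of that sweep.

For (b), choose $K\ge1$ and arbitrarily large $t$ with $N(t)\le e^{K\beta}$, where $\beta=1/T(t)$. Take $\eta$ and $B$ from Lemma 5.2. The sample size takes only $t^{o(1)}$ values in the window, so it is constant for $\lceil\eta^{-40}\rceil=t^{o(1)}$ consecutive sweeps. During these sweeps, the mean acceptance probabilities are within $2t^{-1/4}\le\eta^{40}$ of one filter satisfying (7). Apply Theorem 4.1 conditionally on the history at the first of them. $\square$

The exponential sample size can be avoided by changing the acceptance rule. Theorem 3.1 tolerates an estimation bias that only replaces $f$ by a nearby function $g$. The next rule combines the median of means [19] with a Poisson product (see [4]) so that almost all of its bias has this form. It resembles stochastic comparison [11] in rejecting at the first failed test.

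### Algorithm 5.6. Acceptance by Repeated Tests

The parameters are $T$, a positive integer $s$, an odd integer $q$, and $\Gamma=2(D+2)$. An estimate $\hat f(x)$ is the median of $q$ independent averages of $s$ fresh observations at $x$.

1. Draw a Poisson number of tests with mean $\Gamma/T$.
2. In each test, compute new estimates and pass with probability $\frac12-\frac{\hat f(Y_{k+1})-\hat f(X_k)}{2\Gamma}$, truncated to $[0,1]$.
3. Reject at the first failure. Accept if no test fails.

**Corollary 5.7.** *Let the observation variances be at most $\sigma^2$, and let $\mathcal F$ be a class whose constant $D$ is known. Suppose that $T_j\to0$ and $N_jT_j\to\infty$. Then $s$ and $q$ can be chosen so that, for large $j$, Algorithm 5.6 uses at most $N_j$ observations per iteration in expectation. For every $\epsilon>0$ there is a constant $K$ such that, for large $j$, it gives $Ef(X_k)\le f_*+\epsilon n$ for all $f\in\mathcal F$, all $X_0$, and all $k\ge ne^{K/T_j}$.*

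*Proof.* Take $s=\lfloor(NT)^{1/2}\rfloor$, and let $q$ be the largest odd integer at most $N/(10s)$. Then $r=4\sigma/\sqrt s\to0$ and $qT\to\infty$. By Chebyshev's inequality, each average misses $f(x)$ by more than $r$ with probability at most $1/16$. Hence

$$P\big[|\hat f(x)-f(x)|>r\big]\le2^q16^{-q/2}=2^{-q}.$$

Let $g(x)$ be the mean of $\hat f(x)$ after truncation to $[f(x)-r,f(x)+r]$, so that $|g-f|\le r$. For $r\le1$, a test between neighbors $x$ and $y$ that used these truncated estimates would pass with probability

$$z_0=\frac12-\frac{g(y)-g(x)}{2\Gamma}\in\Big[\frac14,\frac34\Big].$$

The true passing probability $z$ satisfies $|z-z_0|\le2^{1-q}$. The mean acceptance probability is $e^{-\Gamma\beta(1-z)}$, which is within $\Gamma\beta2^{1-q}$ of

$$p(x,y)=e^{-\Gamma\beta(1-z_0)}=e^{-\Gamma\beta/2}\,e^{-\beta(g(y)-g(x))/2}.$$

This $p$ satisfies detailed balance for $g$ and lies in $[e^{-\Gamma\beta},1]$. Since $qT\to\infty$, the error is eventually below $e^{-K\beta}$ for every $K$. Apply Theorem 3.1 with $M=\Gamma$ and $\epsilon/2$, and use $r\to0$.

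Finally, $z\le4/5$ for large $j$. The expected number of tests performed is then at most five, and each uses $2qs$ observations. The expected total is at most $10qs\le N$. $\square$
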